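# Hardness of Normalizing Well-Conditioned Poincaré Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth density that satisfies a Poincaré inequality can be sampled by Markov Chain Monte Carlo (MCMC) with polynomially many evaluations of its potential. If the density is also log-concave, its normalizing constant can be estimated at polynomial cost too.

We prove that the Poincaré inequality alone does not allow the second task, even when the smoothness constant and the Poincaré constant are both bounded independently of the dimension $d$. Estimating the normalizing constant of such a density within a factor $\exp(d^{1/51})$ takes more than $\exp(d^{1/51})$ value and gradient queries. The bound covers all adaptive randomized algorithms.

A bound of the same form holds when exact samples are supplied. As a result, two well-conditioned modes cannot in general be weighted correctly at polynomial cost, even if each has been located and can be sampled.

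## 1 Introduction

Normalizing constants appear as marginal likelihoods in Bayesian model selection and as partition functions in energy-based models. They are usually estimated by sampling. This approach is provably efficient for self-reducible problems (Jerrum et al., 1986), convex bodies (Dyer et al., 1991) and strongly log-concave densities (Ge et al., 2020).

Guarantees for sampling have since moved beyond log-concavity: smoothness and a Poincaré inequality are enough (Chen et al., 2022). Guarantees for normalization ask for more. Andrieu et al. (2016) rely on functional inequalities along an entire annealing path. Guo et al. (2025) bound the cost in terms of the Wasserstein action of such a path, and point to the relation between the two tasks without log-concavity as a direction for research. We consider the most favorable case of this question:

*If the smoothness constant and the Poincaré constant of a density on $\mathbb R^d$ are both $O(1)$, can its normalizing constant be estimated with polynomially many queries?*

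The answer is negative:

*Even a very coarse estimate requires $\exp(d^{\Omega(1)})$ queries.*

The best earlier lower bound that we know for this class is $d^{1-o(1)}$ at constant accuracy, inherited from log-concave targets (Ge et al., 2020). Exponential bounds are known without isoperimetry (Ge et al., 2018; Holzmüller and Bach, 2025), but in those settings sampling is hard as well.

Our construction hides the *size* of the region that the sampler explores. The mass lies along a covering space of a high-dimensional torus, and the normalizing constant is proportional to the number of sheets. As in Simon's problem (Simon, 1997), an algorithm cannot count the sheets until it reaches one of them by two different routes.

The difficulty is to keep both constants bounded. Suitable tori have a constant spectral gap, but tori of this kind embed in Euclidean space only with large distortion (Khot and Naor, 2006). We therefore obtain the torus as a quotient, encoding its points in the relative phases of eigenvectors and tensors. We also have to remove every trap from the rest of the space without revealing the number of sheets.

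## 2 Well-Conditioned Poincaré Distributions

We consider densities $\pi=e^{-V}/Z_V$ on $\mathbb R^d$. A *query* at $x$ returns $V(x)$ and $\nabla V(x)$. Computation between queries is unrestricted. The *Poincaré constant* of $\pi$ is the least $C$ such that $\mathrm{Var}_\pi f\le C\,\mathbb E_\pi|\nabla f|^2$ for all bounded Lipschitz $f$.

**Definition.** A potential $V$ is *$C$-well-conditioned* if $\nabla V$ is $C$-Lipschitz, $\pi$ has Poincaré constant at most $C$, and $\big|V(x)-|x|^2/2\big|\le d$ for all $x$.

The last condition gives every sampler an explicit starting distribution. It only strengthens a lower bound.

Theorem 1 rests on two propositions. The first builds hard instances on a torus, and the second moves them to Euclidean space. Let $k$ be a large even integer, $m=k^4$, and $p\in[k,2k]$ a prime. For a square matrix $A$ of order $k/2$ with entries in $\{0,\dots,p-1\}$, put
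$$L=\{(x,x')\in\mathbb Z^{k/2}\times\mathbb Z^{k/2}:x'\equiv Ax \bmod p\},\qquad \mathbb T=\mathbb R^k/kL^*,$$
where $L^*$ is the dual lattice.

A $C^1$ function $E:\mathbb T\times\mathbb R^{m+2}\to\mathbb R$ is *$C$-admissible* if $|E|\le Ck$, $|\nabla E|\le C\sqrt k$, $\nabla E$ is $C$-Lipschitz, and the distribution proportional to $e^{-|g|^2/2-E(u,g)}\,du\,dg$ has Poincaré constant at most $C$. Let $Z(E)$ be its normalizing constant.

**Proposition 1 (Hard instances on a torus).** *There is a universal $C$ such that, for all large even $k$, there are a matrix $A$, a number $Z_*$ and random $C^1$ functions $E_0,E_1$ with the following properties.*

1. *With probability $1-o(1)$, $E_i$ is $C$-admissible and $Z(E_i)$ is within a factor $C$ of $2^{-ik/2}Z_*$.*
2. *For any algorithm making at most $2^{k/5}$ queries, the laws of its outputs on $E_0$ and on $E_1$ are within total variation distance $o(1)$.*

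**Proposition 2 (Transfer to Euclidean space).** *For every $C$ there is $C'$ with the following property. For all large even $k$, all $A$ and all $d\ge5k^{50}$, there are a number $Z'$ and a map $E\mapsto V_E$ into potentials on $\mathbb R^d$ such that:*

1. *A query to $V_E$ can be answered with one query to $E$.*
2. *If $E$ is $C$-admissible, then $V_E$ is $C'$-well-conditioned and $Z_{V_E}$ is within a factor $2$ of $Z'Z(E)$.*

The proofs are in Appendices B and C. Appendix A collects the tools that they share.

**Theorem 1 (Main Theorem).** *There is a universal constant $C$ such that, for every large $d$, there is $\bar Z>0$ with the following property. Suppose that an algorithm finds the sign of $\log(Z_V/\bar Z)$ with probability at least $3/5$ for every $C$-well-conditioned $V$ with $|\log(Z_V/\bar Z)|>d^{1/51}$. Then it makes more than $\exp(d^{1/51})$ queries in the worst case.*

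*In particular, this many queries are needed to estimate $\log Z_V$ within additive error $d^{1/51}$.*

*Proof.* Let $k$ be the largest even integer with $5k^{50}\le d$, and set $\bar Z=2^{-k/4}Z'Z_*$. With probability $1-o(1)$, the potential $V_{E_i}$ is well-conditioned with a universal constant, and
$$\log(Z_{V_{E_i}}/\bar Z)=(-1)^i\,\tfrac k4\log2+O(1).$$
Since $k=\Theta(d^{1/50})$, this exceeds $d^{1/51}$ in absolute value. The algorithm thus distinguishes $E_0$ from $E_1$ with advantage $1/5-o(1)$. By Proposition 1, it makes more than $2^{k/5}\ge\exp(d^{1/51})$ queries. ∎

## 3 MCMC and Normalizing Constants

The targets of Theorem 1 are easy to sample. If the Poincaré constant is at most $C$, the proximal sampler with step size $\eta$ contracts the $\chi^2$ divergence by a factor $(1+\eta/C)^{-2}$ per step (Chen et al., 2022, Theorem 4). For $\eta$ of order $1/d$, a step is implemented by strongly convex minimization and rejection sampling. The standard Gaussian has $\chi^2$ divergence at most $e^{2d}$ from $\pi$. Hence a sample with total variation error $\varepsilon$ costs $\mathrm{poly}(d,\log(1/\varepsilon))$ queries in expectation.

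**Corollary 1.** *No algorithm solves the problem of Theorem 1 with probability $2/3$ from $\exp(d^{1/52})$ queries and as many independent exact samples from $\pi$.*

*Proof.* Replace each sample by a run of the proximal sampler with $\varepsilon=e^{-d}$, and stop if the query count would exceed $\exp(d^{1/51})$. The success probability falls by $o(1)$, which contradicts Theorem 1. ∎

### 3.1 Mode Weights

A common approach to a multimodal target is to explore each mode separately and then estimate the mode weights from density evaluations (Monmarché, 2026). Lee and Santana-Gijzen (2025) give a polynomial guarantee for sampling from warm starts, under conditions on a whole family of tilts of each component. Good conditioning of the components alone cannot replace such conditions.

**Corollary 2.** *Consider mixtures of two translated $C$-well-conditioned densities, with known translations. Suppose that an algorithm can query the unnormalized mixture and draw exact samples from each component. Then $\exp(d^{1/52})$ such operations do not suffice to sample every such mixture within total variation distance $1/4$.*

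*Proof.* Take the unnormalized density $e^{-V(x)}+\bar Z\,\mathcal N(x;x_0,I)$ with $|x_0|=20\sqrt d$. A query to it costs one query to $V$. Since $\pi\le e^{2d}\mathcal N(0,I)$, the ball $|x|<10\sqrt d$ has probability $1-o(1)$ under the first component. It has probability $o(1)$ under the second. Testing whether the output lies in this ball solves the problem of Theorem 1 with probability $3/4-o(1)$, contrary to Corollary 1. ∎

## 4 Conclusion

We have shown that sampling does not imply normalization for smooth Poincaré distributions, even at bounded condition number. Polynomial guarantees for annealing, sequential Monte Carlo or mode reweighting therefore need assumptions beyond the smoothness and spectral gap of the target or its components.

We have not optimized the exponent $1/51$ or the constant $C$, which is large. The theorem makes no claim about targets whose log-Sobolev constant is bounded.

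## Appendix A: Tools for the proofs

Throughout, $c,C$ and implied constants are independent of $k$, and $k$ is sufficiently large. Bounds on second derivatives hold almost everywhere. We use three groups of known facts.

**(F1)** If $V$ is $\alpha$-strongly convex on a convex domain, then $\nu\propto e^{-V}$ satisfies $\mathrm{Ent}_\nu(f^2)\le(2/\alpha)\mathbb E_\nu|\nabla f|^2$ and has Poincaré constant at most $1/\alpha$. Poincaré inequalities tensorize and are stable under bounded changes of the potential (Bakry et al., 2014). Haar measure on $U(b)$ has Poincaré constant $O(1/b)$ in the Frobenius metric (Meckes and Meckes, 2013).

**(F2)** Let $W$ be the standard Gaussian process on a Hilbert space. A subset $S$ has *radius* $r=\sup_S\|s\|$ and *width* $\mathsf w=\mathbb E\sup_S|W(s)|$. The following are in Vershynin (2018).

- The supremum exceeds $\mathsf w+xr$ with probability at most $e^{-x^2/2}$. A union of $N$ sets with these bounds has width at most $\mathsf w+O(r\sqrt{\log N})$.
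- If $r=O(1)$ and $S$ is an $O(1)$-Lipschitz image of a set of diameter $O(1)$ in $\mathbb R^{2k}$, then $\mathsf w=O(\sqrt k)$, by Dudley's inequality.

For independent copies $W_1,\dots,W_m$, with probability at least $1-2e^{-k}$ (Liaw et al., 2017),
$$\sup_{s\in S}\Big|\,m^{-1/2}\big|(W_i(s))_{i\le m}\big|-\|s\|\,\Big|\le C(\mathsf w+r\sqrt k)/\sqrt m. \tag{1}$$

**(F3)** For a bounded $1$-Lipschitz $f$, the regularization
$$f^{[\varepsilon]}(x)=\sup_z\inf_y\big[f(y)+|z-y|^2/(2\varepsilon)-|x-z|^2/\varepsilon\big]$$
is $1$-Lipschitz and has an $O(1/\varepsilon)$-Lipschitz gradient in every dimension (Lasry and Lions, 1986). By the formula, it lies between $\inf f$ and $\sup f$, is within $\varepsilon$ of $f$, depends only on $f$ within distance $3\varepsilon$, and preserves periodicity.

### A.1 Draining sets

Let $e^{-V}$ be integrable. A set $S$ *drains at rate $\lambda$* if
$$\int|\nabla f|^2e^{-V}\ge\lambda\int f^2e^{-V}$$
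for every bounded Lipschitz $f$ that vanishes outside $S$. It drains *along* a block of coordinates if the partial gradient in that block suffices. To verify this, we may freeze the other coordinates and take $f$ compactly supported.

The next two lemmas are forms of the Lyapunov method (Bakry et al., 2008) and of IMS localization (Cycon et al., 1987).

**Lemma 1.**

*(a) If a locally Lipschitz vector field $X$ satisfies $X\cdot\nabla V-\operatorname{div}X-|X|^2\ge\lambda$ on $S$, then $S$ drains at rate $\lambda$.*

*(b) Suppose $V=V_0+V_1$ on $S$, where $V_0$ is $\alpha$-strongly convex and $|\nabla V_1|\le D$. If $\nu\propto e^{-V_0}$ has $\nu(S)\le e^{-q}$, then $S$ drains at rate $(\alpha q-D^2)/4$.*

*Proof.* For (a), expand $\int|\nabla f-fX|^2e^{-V}\ge0$ and integrate by parts.

For (b), Jensen's inequality shows that any distribution supported on $S$ has KL divergence at least $-\log\nu(S)$ from $\nu$ (for discrete targets, see Mohasel Afshar et al., 2024, Theorem 1). Apply this to the distribution proportional to $g^2\nu$, where $g=fe^{-V_1/2}$. By (F1), $\int|\nabla g|^2d\nu\ge(\alpha q/2)\int g^2d\nu$. Finally, $|\nabla g|^2\le(2|\nabla f|^2+D^2f^2/2)e^{-V_1}$. ∎

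**Lemma 2.** *Suppose that every ball of radius $r$ lies in one of the sets $\mathcal C,S_1,\dots,S_N$, and that:*

1. *Each $S_i$ drains at rate $\lambda$ along some block, and each coordinate is in at most five of these blocks.*
2. *$\int|\nabla f|^2e^{-V}\ge\lambda\int f^2e^{-V}$ whenever $f$ vanishes outside $\mathcal C$ and $\int fe^{-V}=0$.*
3. *$N+1\le\lambda r^2/4$.*

*Then $\pi\propto e^{-V}$ has Poincaré constant at most $24/\lambda$, and $\pi(\mathcal C)\ge1/2$.*

*Proof.* Put $S_0=\mathcal C$ and $\chi_i=\min\{1,\mathrm{dist}(\cdot,S_i^c)/r\}$, so that $\max_i\chi_i=1$ everywhere. Then
$$\pi(\chi_0<1)\le\sum_{i\ge1}\mathbb E\chi_i^2\le N/(\lambda r^2)\le1/4.$$
Given $f$, subtract a constant so that $\mathbb E[\chi_0f]=0$. Applying the hypotheses to each $\chi_if$ gives
$$\mathbb Ef^2\le\sum_i\mathbb E(\chi_if)^2\le\frac2\lambda\Big(6\,\mathbb E|\nabla f|^2+\frac{N+1}{r^2}\mathbb Ef^2\Big).$$
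The last term contributes at most $\frac12\mathbb Ef^2$. ∎

We call $\mathcal C$ the *core*.

### A.2 Joining a well to a background

An extra coordinate $t$ will switch between two potentials. Fix smooth functions on $\mathbb R$ as follows.

- $\psi$ is nondecreasing, is the identity on $(-\infty,2]$, and equals $3$ on $[4,\infty)$.
- $\sigma$ is odd and nondecreasing, and equals $1$ on $[1,\infty)$.
- $\omega$ is nondecreasing, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[1,\infty)$. It is convex on $(-\infty,\frac12]$ and concave on $[-\frac12,\infty)$.
- $w$ is even, with $w(t)=-t^2/2$ on $[0,2]$, $|w'|\le3$ on $[2,3]$, and $w'(t)=t$ on $[3,\infty)$.
- $\tau$ is odd, is concave on $[0,\infty)$, equals $7t$ on $[0,6]$, and is constant on $[7,\infty)$.

Let $w_+=w-\tau$ on $[3,\infty)$, continued to the left with second derivative $1$. It is $1$-strongly convex, with minimizer in $[6,7]$.

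Given functions $U_0(x)$ and $\Delta(x)\in[-10,10]$ and a constant $h\in(0,1]$, define
$$U(x,t)=U_0(x)+\omega(t)\Delta(x)+h\big[w(t)+\tau(t)\sigma(\Delta(x))\big]. \tag{2}$$

**Lemma 3.** *Under the potential $\beta U$ with $\beta$ large, the set*
$$S_{\rm sw}=\{|t|\le2\}\cup\{t\ge0,\ \Delta\ge1\}\cup\{t\le6,\ \Delta\le-1\}$$
*drains along $t$ at rate $h\beta/2$.*

*Proof.* We have $w'+\tau'\ge1$ for $t\ge0$, and $w'-\tau'\le-1$ for $t\le6$. Hence $|U_t|\ge h$ on the second and third sets.

On the first set, $U_{tt}=\omega''\Delta-h$, which is at most $-h$ unless $\omega''\Delta>0$. In that case $|t|\ge1/2$ and $\Delta$ has the sign of $-t$. The three terms of $U_t=\omega'\Delta-ht+7h\sigma(\Delta)$ then share a sign, so $|U_t|\ge h/2$.

As $U_{tt}$ is bounded, $\beta^2U_t^2/4-\beta U_{tt}/2\ge h\beta/2$ throughout $S_{\rm sw}$. Apply Lemma 1(a) with $X=\beta U_t/2$ in the $t$ direction. ∎

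Both of our wells have the same shape. For a list $(\lambda_1;\lambda_2,\lambda_3,\dots)$ and a target $\mu$, put
$$a=200\Big[(\lambda_1-\mu)^2+\sum_{i\ge2}\big(|\lambda_i|-\tfrac14\big)_+^2\Big],\qquad \gamma=\max\Big\{|\lambda_1-\mu|,\ \max_{i\ge2}|\lambda_i|\Big\}. \tag{3}$$
The function $a$ is convex in the list. If $a\le12$, then $|\lambda_1-\mu|<1/4$ and $|\lambda_i|<1/2$ for $i\ge2$. If $\gamma\le1/10$, the sum in (3) vanishes and $a\le2$.

## Appendix B: Proof of Proposition 1

The construction uses a large constant $J$, a small constant $h$, and a parameter $\beta$ such that $\beta/k$ is a large constant. The constants $c$ in the probability bounds below do not depend on these choices, once $J$ and $\beta/k$ exceed universal thresholds.

### B.1 The torus and its covers

We use the usual averaging argument for $p$-ary lattices (Loeliger, 1997). Draw $A$ uniformly, and note that $pL^*=\{(x,x')\in\mathbb Z^k:x\equiv-A^\top x'\bmod p\}$. By comparing volumes, the ball of radius $\sqrt{kp}/20$ contains at most $(\sqrt p/2)^k$ integer points. Each nonzero one is nonzero modulo $p$, so it lies in $L$ with probability at most $p^{-k/2}$, and likewise for $pL^*$. Fix $A$ so that neither lattice has a nonzero point in this ball.

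We work on $T=\mathbb R^k/\Lambda$ with $\Lambda=1000\sqrt p\,L^*$, and rescale at the end. This torus has volume $1000^k$. Nonzero vectors have length at least $50\sqrt k$ in $\Lambda$, and at least $\sqrt k/20000$ in $\Lambda^*$. The covering radius of a lattice times the minimum distance of its dual is at most $k/2$ (Banaszczyk, 1993), so $T$ has diameter at most $10^4\sqrt k$.

Let $\tilde T=\mathbb R^k/2\Lambda$ and $\Gamma=\Lambda/2\Lambda\cong\mathbb F_2^k$. For a subgroup $H\le\Gamma$, the torus $T_H=\tilde T/H$ covers $T$. The $2^k/|H|$ points over $u\in T$ are its *sheets*. They are at least $50\sqrt k$ apart.

By Fourier expansion, $T_H$ has Poincaré constant $O(1/k)$. By comparing volumes, it has a $1$-net of size $(C\sqrt k)^k$ and a $\sqrt k$-net of size $C^k$.

For $E_0$ we take $H$ trivial. For $E_1$ we take $H$ uniformly among the subgroups of order $2^{k/2}$.

### B.2 A random label for each sheet

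Let $\phi(z)=\prod_i\phi_1(z_i)$, where $\phi_1$ is smooth, even, supported in $[-\frac12,\frac12]$ and of unit $L^2$ norm. By Plancherel's theorem, $\|\partial_v^j\phi\|_2^2=\mathbb E\langle\eta,v\rangle^{2j}$, where $\eta$ has i.i.d. symmetric coordinates with all moments finite. This is $O(1)$ for unit $v$ and $j\le4$.

Let $\phi_z$ be the translate of $\phi$ to $z\in T_H$. With independent white noises $W_i$ on $T_H$, define the smooth field
$$G(z)=m^{-1/2}\big(W_i(\phi_z)\big)_{i\le m}.$$
Its value at $z$ depends only on the noise within distance $\sqrt k/2$. A *jet* of a field at $z$ means a vector $\pm\partial_v^jG(z)$ with $|v|=1$ and $0\le j\le2$. Call $G$ *good* if:

- **(G1)** $|\partial_v^jG|\le C$ for all unit $v$ and $j\le3$.
- **(G2)** $\big||G(z)|^2-1\big|\le1/k$ and $|\langle G(z),G(z')\rangle|\le1/k$ for distinct sheets $z,z'$ over any point.
- **(G3)** Given $m$ distinct sheets over one point, and one jet within distance $1$ of each, the sum of these jets has norm at most $C\sqrt{mk}$.

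The field is good with probability $1-O(e^{-k})$. To see this, let $\mathcal J(z)$ consist of the functions $\pm\partial_v^j\phi_{z'}$ with $|v|=1$, $j\le3$ and $\mathrm{dist}(z,z')\le2$. It has radius $O(1)$ and width $O(\sqrt k)$. Using the $1$-net, the union of all these sets has width $O(\sqrt{k\log k})$, as does the set of its pairwise sums. The error in (1) is then $o(1/k)$, which gives (G1) and (G2).

The sums in (G3) are indexed by a union of at most $(C\sqrt k)^k2^{km}$ Minkowski sums of $m$ mutually orthogonal sets $\mathcal J(z)$. This union has radius $O(\sqrt m)$ and width $O(m\sqrt k)$, so (1) gives (G3).

The definitions below make sense for every smooth $G$. The estimates in B.3 and B.4 assume that $G$ is good.

### B.3 The potential

Choose smooth functions $\mu\in[0,1]$ and $\vartheta$ of $r=\mathrm{dist}(z,0)$ on $T_H$, whose first three derivatives are $O(k^{-1/2})$, such that:

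- $\mu=0$ for $r\le2\sqrt k$, and $\mu=1$ for $r\ge3\sqrt k$;
- $\vartheta=\pi/2$ for $r\le3\sqrt k$, and $\vartheta=0$ for $r\ge4\sqrt k$.

Let $e_0\in\mathbb R^{m+1}$ be a unit vector orthogonal to $\mathbb R^m$, and put $F=G\cos\vartheta+e_0\sin\vartheta$. Then $F$ satisfies (G2), and it satisfies (G1) with some universal constant $C_0\ge2$. Set $\rho=1/(100C_0)$.

For $(u,y)\in T\times\mathbb R^{m+1}$ and a sheet $z$ over $u$, let $\ell_z=\langle y,F(z)\rangle$. Let $N_z$ be the largest inner product of $y$ with a jet of $F$ at $z$. Define $a_z$ and $\gamma_z$ by (3), with the list $(\ell_z;(\ell_{z'})_{z'\ne z})$ and target $\mu(z)$. Put $\gamma=\min_z\gamma_z$.

Define closed sets $\mathcal B\subseteq\mathcal A$ by
$$\mathcal A=\big\{|y|\ge2\sqrt{m/\beta}\big\}\cup\big\{\max_zN_z\ge\tfrac1{10}\big\},$$
$$\mathcal B=\big\{|y|\ge2\sqrt{m/\beta}\big\}\cup\big\{\max_zN_z\ge J\big\}\cup\big\{|\ell_z|\ge\tfrac14\text{ for at least }J\text{ sheets}\big\}.$$
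Write $d_{\mathcal A}$ and $d_{\mathcal B}$ for the distances to them.

Let $\xi$ be a smooth step function of $(\min\{d_{\mathcal B},\rho\})^{[\rho/4]}$, rising from $0$ at $\rho/2$ to $1$ at $3\rho/4$. By (F3), $\xi=0$ where $d_{\mathcal B}\le\rho/4$, and $\xi=1$ where $d_{\mathcal B}\ge\rho$. Its first two derivatives are universally bounded. Near any point, it depends only on the part of $\mathcal B$ within distance $2\rho$.

Also put $\varrho=\mathrm{dist}_T(\cdot,0)^{[1/\sqrt k]}/(10^4\sqrt k)$. This function takes values in $[0,1]$, with gradient $O(k^{-1/2})$ and second derivative $O(1)$. Define
$$U_0=\tfrac12|y|^2+6+\varrho(u),\qquad U_z=\tfrac12|y|^2+a_z-\tfrac{200}{401}\mu(z)^2,$$
$$\Delta=3+\xi\sum_{z\text{ over }u}\big(\psi(U_z-U_0)-3\big).$$
Our potential is $\beta U$, with $U$ as in (2).

The term of sheet $z$ is nonzero only if $a_z<12$, and *this holds for at most one sheet*. Indeed, of any two sheets one has $\mu=1$. Its own condition would force its $\ell$ above $3/4$, while the other sheet's condition would force it below $1/2$.

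Outside $\mathcal B$, the sum defining $a_z$ has at most $J$ nonzero terms, and each $\ell_{z'}$ has first and second derivatives $O(J)$. Thus $\Delta$ has bounded first and second derivatives. Moreover, when $a_z<12$, the gradient $\nabla_ya_z$ is a combination of at most $J$ nearly orthonormal vectors with a universally bounded coefficient norm. Hence
$$|\nabla_y\Delta|\le C,\quad\text{with $C$ independent of }J,\ h\text{ and }\beta/k. \tag{4}$$

Set $g=(\sqrt\beta\,y,\sqrt{h\beta}\,t)$ and $E=\beta U-|g|^2/2$. Rescale $T$ to $\mathbb T$, which multiplies distances by $\Theta(\sqrt k)$. Then $E$ meets the size and derivative requirements of admissibility. For part 1 of the proposition, it remains to show that $e^{-\beta U}$ has Poincaré constant $O(1/k)$ in the original coordinates, and to find its mass.

### B.4 The Poincaré constant and the mass

**Two tail bounds.** For every $u$ and $y\sim\mathcal N(0,I/\beta)$,
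$$\mathbb P(d_{\mathcal A}\le2\rho)\le e^{-c\beta},\qquad \mathbb P(d_{\mathcal B}\le2\rho)\le e^{-cJ\beta}. \tag{5}$$

The event $|y|\ge2\sqrt{m/\beta}-1$ has probability at most $e^{-cm}$. The jets of $F$ within distance $1$ of the sheets over $u$ form a set of radius at most $C_0$ and width $O(\sqrt k)$. Moving $y$ by $2\rho$ changes its inner product with a jet by at most $0.02$. So (F2) handles both conditions on $N_z$.

For the last condition in $\mathcal B$, the vector $y$ must have inner product at least $J/5$ with a signed sum of $J$ vectors $F(z')$ over a common point near $u$. These sums form a set of radius at most $2\sqrt J$ and width $O(J\sqrt k)$. Another use of (F2) completes (5).

**A reference measure.** Let $\pi'$ be the distribution on $T_H\times\mathbb R^{m+1}\times\mathbb R$ with potential
$$\beta\big[\tfrac12|y|^2+200(\ell_z-\mu)^2-\tfrac{200}{401}\mu^2+hw_+(t)\big].$$
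Integrating out $y$ and $t$ gives a fixed number times
$$(1+400|F|^2)^{-1/2}\exp\Big(\beta\mu^2\Big[\frac{200}{401}-\frac{200}{1+400|F|^2}\Big]\Big).$$
By (G2), this is $\Theta(1)$. So the $z$-marginal is uniform up to constant factors, and the total mass is $\Theta(Z_*/|H|)$ for some $Z_*$ that depends only on $k$.

Given $z$, the vector $y$ is Gaussian with covariance at most $I/\beta$ and mean $400\mu F/(1+400|F|^2)$. The mean of $\ell_z$ is within $1/400$ of $\mu$, and the other $\ell_{z'}$ have means $O(1/k)$. A union bound over the sheets gives
$$\pi'(\gamma_z\ge0.01\mid z)\le e^{-c\beta}. \tag{6}$$

We bound the Poincaré constant of $\pi'$ by a two-scale argument (compare Otto and Reznikoff, 2007). Let the subscript $z$ denote conditioning. By (F1), $\mathrm{Var}_zf\le(h\beta)^{-1}\mathbb E_z|\nabla f|^2$. For a unit direction $v$ in $T_H$,
$$\partial_v\mathbb E_zf=\mathbb E_z\partial_vf-400\beta\,\mathrm{Cov}_z\big(f,(\ell_z-\mu)\,\partial_v(\ell_z-\mu)\big).$$
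The second argument of the covariance is a product of two Gaussians with means $O(1)$ and variances $O(1/\beta)$, so its variance is $O(1/\beta)$. Hence $|\nabla_z\mathbb E_zf|^2\le C\,\mathbb E_z|\nabla f|^2$. The law of total variance now gives $\pi'$ a Poincaré constant $O(1/k)$.

**The core.** Let
$$\mathcal C=\{t\ge5,\ d_{\mathcal B}\ge\rho,\ \gamma\le0.02\}.$$
On $\mathcal C$, a unique sheet has $\gamma_z\le0.02$. This identifies $\mathcal C$, locally isometrically, with a subset of the space of $\pi'$. There $\Delta\le-5$ and the two potentials coincide. So condition 2 of Lemma 2 holds with $\lambda=ck$.

Given $z$, the density of $y$ under $\pi'$ is at most $Ce^{\beta/2}$ times that of $\mathcal N(0,I/\beta)$. For large $J$, (5), (6) and the concentration of $t$ therefore give $\pi'(\mathcal C)\ge1/2$.

**Draining sets.** In addition to $S_{\rm sw}$, we use four sets.

*(i) $S_1=\{d_{\mathcal B}\le2\rho\}$.* By (4), the potential in $y$ is $\beta|y|^2/2$ plus a $C\beta$-Lipschitz function, with $C$ independent of $J$. By (5) and Lemma 1(b), $S_1$ drains at rate $(cJ-C^2)\beta^2/4$. We fix $J$ so that this is at least $\beta^2$.

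*(ii) $S_2=\{t\le-1,\ d_{\mathcal A}\le2\rho\}$.* Here $\omega=0$, so the perturbation of the Gaussian is $Ch\beta$-Lipschitz in $y$. For small $h$, the same argument gives rate $c\beta^2$.

*(iii) $S_3=\{t\ge1,\ d_{\mathcal B}\ge\rho,\ \Delta\le2,\ \gamma\ge0.01\}$.* For fixed $(u,t)$, this set splits into separated pieces, one for each sheet. On the piece of $z$, the potential in $y$ is $\beta U_z$ plus a $Ch\beta$-Lipschitz function, and $\beta U_z$ is $\beta$-strongly convex. The measure $e^{-\beta U_z}dy$ is proportional to the law of $y$ under $\pi'(\cdot\mid z)$, times a weight that is at most $1$ and equals $1$ when $\gamma_z<0.01$. By (6), the piece has probability at most $2e^{-c\beta}$ under it. For small $h$, Lemma 1(b) gives rate $c\beta^2$.

*(iv) $S_4=\{t\le-1,\ d_{\mathcal A}\ge\rho,\ \mathrm{dist}(u,0)\ge\sqrt k\}$.* Where $d_{\mathcal A}\ge\rho$, we have $\xi=1$ and all $|\ell_z|<1/10$. Hence $\Delta=3$ unless some sheet is within $3\sqrt k$ of $0$, in which case
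$$\Delta=\psi\big(200(\langle y,e_0\rangle-\mu)^2-\tfrac{200}{401}\mu^2-6-\varrho\big). \tag{7}$$
In both cases $|\nabla_u\Delta|\le C/\sqrt k$.

Replace $\varrho$ in the term $U_0$ of (2) by $\mathrm{dist}(u,0)/(10^4\sqrt k)$. This changes $\beta U$ by $O(1)$, and hence changes rates by a constant factor. On the Voronoi cell of $\Lambda$, take $X=\sqrt k\,u/|u|$. On $S_4$,
$$X\cdot\nabla(\beta U)-\operatorname{div}X-|X|^2\ge\beta(10^{-4}-Ch)-2k\ge k$$
for small $h$ and large $\beta/k$. The field points out of the cell, so the boundary term in the proof of Lemma 1(a) only adds to the lower bound. Thus $S_4$ drains at rate $ck$.

**Covering.** The function $\Delta$ is $O(1)$-Lipschitz, and $\gamma$ is locally $O(1)$-Lipschitz outside $\mathcal B$. So a ball of small constant radius lies in the set given by the first row that applies to its center.

| Center | Set |
|---|---|
| $-1.5\le t\le1.5$ | $S_{\rm sw}$ |
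| $t<-1.5$ and $d_{\mathcal A}\le1.5\rho$ | $S_2$ |
| $t<-1.5$ and $\mathrm{dist}(u,0)\ge1.5\sqrt k$ | $S_4$ |
| $t<-1.5$ (now $\Delta\le-4$ by (7)) | $S_{\rm sw}$ |
| $d_{\mathcal B}\le1.5\rho$ | $S_1$ |
| $\Delta\ge1.5$ | $S_{\rm sw}$ |
| $\gamma\ge0.015$ | $S_3$ |
| $t\le5.5$ (now $\Delta\le-5$) | $S_{\rm sw}$ |
| otherwise | $\mathcal C$ |

Lemma 2 applies with $\lambda=ck$ and gives Poincaré constant $O(1/k)$. The core carries at least half the mass of both $e^{-\beta U}$ and the reference measure, so their masses agree within a factor $2$. Absorbing the rescaling into $Z_*$ proves part 1.

### B.5 The number of sheets is hidden

The argument follows the pattern of the classical lower bounds of Simon (1997) and Childs et al. (2003): an algorithm can only explore outward from what it has seen, and it never closes a hidden cycle. Let $Q\le2^{k/5}$ be its number of queries, and fix its random seed.

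A query with $|y|\ge2\sqrt{m/\beta}$ has $\Delta=3$ nearby and needs no knowledge of $G$. For any other query, call a sheet *loud* if some jet of $G$ within distance $1$ of it has inner product at least $1/10$ with $y$. Call a sheet the *root* if it is within $5\sqrt k$ of $0$. For good $G$, two facts hold.

First, *sheets that are neither loud nor the root can be deleted without changing the answer*. Within distance $2\rho$ of $(u,y)$, such a sheet has $F=G$, $\mu=1$ and $N_z<1/4$. It therefore affects neither $\mathcal B$ nor the other $a_{z'}$, and its own term in $\Delta$ vanishes.

Second, *fewer than $m$ sheets are loud*. Otherwise (G3) would give $m/10\le2\sqrt{m/\beta}\cdot C\sqrt{mk}$, which fails for large $\beta/k$.

**A simulator.** Regard $G$ as an $H$-periodic field on $\tilde T$. The simulator keeps a set of *marks* in $\tilde T$, initially $\{0\}$. At each query it inspects the points over $u$ that are within $9\sqrt k$ of an existing mark, and marks the loud ones. It answers as if $H$ were trivial and these loud points, together with the root if there is one, were the only sheets.

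A *miss* occurs if some loud sheet has no inspected lift. A *collision* occurs if the difference of two marks is within $20\sqrt k$ of $H\setminus\{0\}$. If $G$ is good and neither event occurs, every relevant sheet is listed exactly once, with the correct $\mu$ and $\vartheta$. All answers are then correct.

**Misses are rare.** Fix $H$ and a $\sqrt k$-net of $\tilde T$ of size $C^k$. For a net point $q$ with $\mathrm{dist}(q+H,0)>8\sqrt k$, consider a variant of the simulator that never inspects points within $3\sqrt k$ of $q+H$. Its run is independent of $G$ on the ball of radius $\sqrt k+1$ about $q$.

Each query of the variant has at most one point over $u$ within $\sqrt k$ of $q$. Given the query, $\langle y,G(\cdot)\rangle$ near this point has the law of $W_1(\phi_\cdot)$ multiplied by a number at most $2/\sqrt\beta$. By (F2), the point is loud with probability at most $e^{-c\beta}$.

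At the first miss of the original simulator, take $q$ within $\sqrt k$ of a lift of the missed sheet. All earlier marks are more than $8\sqrt k$ from $q+H$. So the variant for $q$ receives the same queries, up to and including this one. A union bound shows that a miss has probability at most $QC^ke^{-c\beta}=o(1)$.

**Coupling the two cases.** Partition $T$ into finitely many cells of diameter at most $1$, and lift them to $\tilde T$. The noises on the lifted cells are independent, except that $H$-translates carry the same noise. The simulator needs only cells lying within $10\sqrt k$ of its marks, and we expose these as the marks are created.

Until a collision occurs, no two exposed cells are $H$-translates. Up to that time, the run for the random subgroup $H$ can therefore be coupled to equal a run for the trivial subgroup that is independent of $H$.

The latter run creates at most $Qm+1$ marks when its field is good. Each difference of marks is within $20\sqrt k$ of at most one element of $\Gamma$. A fixed nonzero element lies in $H$ with probability at most $2^{-k/2}$. So a collision has probability at most
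$$(Qm+1)^22^{-k/2}+O(e^{-k})=o(1).$$
Except with probability $o(1)$, both runs are correct and identical. This proves part 2. ∎

## Appendix C: Proof of Proposition 2

Put $R=k^6$ and $b=k^{13}$. Implied constants may depend on the admissibility constant of $E$.

### C.1 The torus as a quotient

We first describe $L$ by sparse equations. Its points are $x=Nc$ with $c\in\mathbb Z^k$, where
$$N=\begin{pmatrix}I&0\\A&pI\end{pmatrix},\qquad \|c\|_\infty\le k|x|.$$
Introduce the following variables and equations.

- For each $j$, a chain of $\sum_iN_{ij}$ copies of $c_j$, in which consecutive variables are equal.
- For each $i$, a chain of partial sums that computes $x_i$ by adding one copy at a time. Each copy is used once.
- For each $i$, a chain of $k^{10}$ copies of the result $x_i$.

This is a homogeneous system with a matrix $D\in\{0,\pm1\}^{r\times n}$, where $r\le n\le2k^{11}$. Every row and column has at most three nonzero entries. Its integer solutions are exactly the vectors $Mx$ with $x\in L$, for a linear map $M$. The first two groups contain $O(k^3)$ variables, each of size at most $2k^3|x|$. Hence
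$$k^5|x|\le|Mx|\le2k^5|x|\qquad(x\in\mathbb R^k). \tag{8}$$

For $\theta\in(\mathbb R/2\pi\mathbb Z)^n$, define
$$u(\theta)=\frac k{2\pi}M^\top\theta\in\mathbb T.$$
This is a surjective homomorphism. Its kernel is the annihilator of $ML=\ker D\cap\mathbb Z^n$, which by duality is $\{D^\top\alpha:\alpha\in\mathbb R^r\}$ modulo $2\pi$. Thus *a function of $\theta$ is a function of $u(\theta)$ exactly when it is invariant under the shifts $D^\top\alpha$*.

Each $\theta_e$ will be stored on a circle of radius $R$. Motion around such a circle is slow, but we arrange for the shifts $D^\top\alpha$ to be invisible. The phases are then observable on their own only through $u(\theta)$.

### C.2 The potential

**One matrix for each equation.** For a Hermitian $b\times b$ matrix $Y$, define $a(Y)$ and $\gamma(Y)$ by (3), with target $1$ and the eigenvalues in decreasing order. Let $P=e_1e_1^*$, and set
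$$U_0=\tfrac12\|Y-P\|_F^2+6,\qquad U_1=\tfrac12\|Y\|_F^2+a(Y),\qquad\Delta=\psi(U_1-U_0).$$
Define $U(Y,t)$ by (2) with a small constant $h$. In this appendix, $\beta$ is a large constant multiple of $b$.

We have $U_1-U_0=a+Y_{11}-6.5$ and $|Y_{11}|\le1+\sqrt{a/200}$. Hence $\Delta=3$ on a neighborhood of $\{a\ge12\}$, and $\Delta\le-3$ when $\gamma\le1/10$.

On $\{a\le12\}$, the top eigenvalue exceeds $3/4$ and the others lie in $(-1/2,1/2)$. There $a=\operatorname{tr}f(Y)$ for a fixed $f$ with Lipschitz derivative. Its gradient $f'(Y)$ is Lipschitz in the Frobenius norm and has squared norm $800a$. So $\Delta$ has bounded first and second derivatives.

Equation $i$ receives a block $(Y_i,t_i)$. *Its Euclidean coordinates are $\sqrt\beta\,(Y_i,t_i)$.* From here on, all derivatives, distances and rates refer to these coordinates. When $a(Y_i)\le12$, let $v_i$ be a unit top eigenvector of $Y_i$.

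**One tensor for each variable.** Write $i\sim e$ if $D_{ie}\ne0$. Variable $e$ receives a complex tensor $x_e$ with one factor $\mathbb C^b$ for each $i\sim e$. Let $\varphi_e$ be the tensor product of the vectors $v_i$ with $D_{ie}=1$ and $\bar v_i$ with $D_{ie}=-1$. Put
$$\zeta_e=\varphi_e^*x_e,\qquad\theta_e=\arg\zeta_e.$$
Changing the phases of the $v_i$ shifts $\theta$ by some $D^\top\alpha$. Therefore $|\zeta_e|$ and $u(\theta)$ do not depend on these phases.

Let $\|x\|_{\rm inj}$ be the largest modulus of the inner product of $x$ with a product of unit vectors. By a net argument, the convex set $\mathcal K=\{\|x\|_{\rm inj}\le C\sqrt b\}$ has standard Gaussian measure at least $1/2$ for tensors of order at most three. Put $\delta_e=\mathrm{dist}(x_e,\mathcal K)/\sqrt b$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Define
$$\chi_e=\chi(\delta_e^2)\prod_{i\sim e}\chi(a(Y_i)),\qquad \chi_*=\prod_e\chi_e\,\chi\big(16(|\zeta_e|/R-1)^2\big).$$
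Let $\Phi(0)=0$ and $\Phi'(s)=\min\{2s,1,(3-s)_+\}$. With one more block $g\in\mathbb R^{m+2}$, the potential is
$$V=\sum_i\beta U(Y_i,t_i)+\sum_e\Big[\frac{|x_e|^2}2-R^2\chi_e\,\Phi\Big(\frac{|\zeta_e|}R\Big)\Big]+\frac{|g|^2}2+\chi_*E(u(\theta),g).$$
A term is read as zero wherever its cutoff vanishes. The dimension is at most $5k^{50}$, and a query to $V$ needs at most one query to $E$.

### C.3 Smoothness

For a direction $\nu$, let $\nu_e$ be its component in $x_e$ and in the blocks $i\sim e$. Then $\sum_e|\nu_e|^2\le3|\nu|^2$.

On the support of $\chi_e$, the eigenvalue gap allows a local choice of $v_i$ with first derivative $O(b^{-1/2})$ and second derivative $O(b^{-1})$. Also $\|x_e\|_{\rm inj}=O(\sqrt b)$ there. Multilinearity gives
$$|\partial_\nu\zeta_e|\le C|\nu_e|,\qquad|\partial_\nu^2\zeta_e|\le C|\nu_e|^2/\sqrt b. \tag{9}$$
The squared distance to a convex set has a $2$-Lipschitz gradient. So the first two derivatives of $\chi_e$ are $O(|\nu_e|/\sqrt b)$ and $O(|\nu_e|^2/b)$. It follows that $R^2\chi_e\Phi(|\zeta_e|/R)$ has gradient $O(R)$ and second derivative $O(|\nu_e|^2)$. The sum over $e$ thus has bounded Hessian.

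By the product rule and Cauchy–Schwarz, $\chi_*$ has gradient $O(\sqrt n/R)=O(k^{-1/2})$ and Hessian $O(n/R^2)=O(1/k)$.

On the support of $\chi_*$ we have $|\zeta_e|\ge R/2$. So (9) gives $|\partial_\nu\theta|\le C|\nu|/R$ and $|\partial_\nu^2\theta|\le C|\nu|^2/R^2$. By (8), $u(\theta)$ has first derivative $O(1)$ and second derivative $O(1/R)$.

By admissibility, $\chi_*E$ now has gradient $O(\sqrt k)$ and bounded Hessian. Hence $\nabla V$ is $O(1)$-Lipschitz.

### C.4 Draining sets

**Matrix blocks.** Fix $i$. The terms of $V$ other than $\beta U(Y_i,t_i)$ do not depend on $t_i$, and their sum is $O(R)$-Lipschitz in this block. By Lemma 3, the block's set $S_{\rm sw}$ drains at rate $h/2$.

On $\{t_i\le-1,\ \gamma\ge0.01\}$, the potential in $Y_i$ is $\beta U_0$ plus a function with gradient $O(h\sqrt\beta+R)$. Under the Gaussian $e^{-\beta U_0}$, Weyl's inequality and the operator norm bound for Gaussian matrices give
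$$\mathbb P(\gamma\ge0.01)\le\mathbb P(\|Y-P\|_{\rm op}\ge0.01)\le e^{-c\beta}.$$
Since $h$ is small and $R^2=o(\beta)$, Lemma 1(b) gives rate $c\beta$.

On $\{t_i\ge1,\ \Delta\le2,\ \gamma\ge0.01\}$, the potential is $\beta U_1$ plus a perturbation with the same gradient bound. Freeze the eigenvectors as well. By Weyl's integration formula, $e^{-\beta U_1}$ restricted to $\{a\le12\}$ gives the ordered eigenvalues the law
$$\nu_{\rm eig}(d\lambda)\propto e^{-\beta(|\lambda|^2/2+a)}\prod_{j<l}(\lambda_j-\lambda_l)^2\,\mathbf 1_{a\le12}\,d\lambda.$$
This law is $1$-strongly log-concave in $\sqrt\beta\lambda$.

Compare it with the product of a Gaussian $\lambda_1\sim\mathcal N(\frac{400}{401},\frac1{401\beta})$ and the eigenvalue law of the Gaussian $e^{-\beta\|\cdot\|_F^2/2}$ on Hermitian matrices of order $b-1$. Under this product, $\gamma\ge0.01$ has probability at most $e^{-c\beta}$. The remaining weight in $\nu_{\rm eig}$ is at most $4^b$, and is at least $4^{-b}$ when $\gamma<0.01$. For large $\beta/b$, it follows that
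$$\nu_{\rm eig}(\gamma\ge0.01)\le e^{-c\beta/2}. \tag{10}$$
Lemma 1(b) again gives a rate of order $\beta$.

These three sets and $\mathcal C_i=\{t_i\ge5,\ \gamma\le0.02\}$ cover the block with margin: every ball of radius $c\sqrt\beta$ lies in one of them. To see this, test the center as follows.

- If $|t_i|\le1.5$, or if $t_i>1.5$ and $\Delta\ge1.5$, use $S_{\rm sw}$.
- Otherwise, if $\gamma\ge0.015$, use the second or third set according to the sign of $t_i$.
- Otherwise $\Delta\le-3$. Use $S_{\rm sw}$ if $t_i\le5.5$, and $\mathcal C_i$ if not.

**Tensor blocks.** The set $\{\delta_e\ge1/2\}$ has Gaussian measure at most $e^{-b/8}$. The potential in $x_e$ is $|x_e|^2/2$ plus an $O(R)$-Lipschitz function. By Lemma 1(b), this set drains along $x_e$ at rate $cb$.

Next consider the set where all matrix blocks lie in their $\mathcal C_i$, $\delta_e\le1$, and $\big||\zeta_e|/R-1\big|\ge0.1$. Here $\chi_e=1$. Move $x_e$ only in the plane $\mathbb C\varphi_e$. Up to a constant, the potential in this plane is $q(\zeta_e)+\chi_*E$, where
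$$q(\zeta)=|\zeta|^2/2-R^2\Phi(|\zeta|/R).$$
Apply Lemma 1(a) with $X=\nabla q/2$. For $|\zeta|<R/2$, we have $\chi_*=0$ and $q=-|\zeta|^2/2$, so the expression in the lemma is at least $1$. On the rest of the set, $|\nabla q|\ge R/10$, while $\nabla(\chi_*E)=O(\sqrt k)$ and $\operatorname{div}X=O(1)$. So this set drains at rate $1$.

**Covering.** Let $\mathcal C$ be the set where all matrix blocks lie in their $\mathcal C_i$, all $\delta_e\le1$, and all $\big||\zeta_e|/R-1\big|\le0.2$. Every ball of radius $cR$ lies in $\mathcal C$ or in one of the $3r+2n$ draining sets. This follows by testing the matrix blocks first, then the conditions $\delta_e\ge3/4$, and then, using (9), the conditions $\big||\zeta_e|/R-1\big|\ge0.15$.

Each coordinate is used by at most three draining sets, and $3r+2n=O(R^2/k)$. Thus conditions 1 and 3 of Lemma 2 hold with a constant $\lambda$.

### C.5 The core

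Draw the following independently.

- For each $i$: a Haar unitary $Q_i$, eigenvalues $\lambda^{(i)}\sim\nu_{\rm eig}$, and $t_i$ with density proportional to $e^{-\beta hw_+}$.
- For each $e$: a standard Gaussian tensor $\eta_e$, and $s_e>0$ with density proportional to $s\,e^{-(s-R)^2/2}$.
- A pair $(\theta,g)$ with density proportional to $e^{-|g|^2/2-E(u(\theta),g)}$.

Set
$$Y_i=Q_i\,\mathrm{diag}(\lambda^{(i)})\,Q_i^*,\qquad v_i=Q_ie_1,\qquad x_e=s_ee^{\mathrm i\theta_e}\varphi_e+(I-\varphi_e\varphi_e^*)\eta_e.$$
On $\mathcal C$ all cutoffs equal $1$, $U=U_1+hw_+$, and $\Phi(s)=s-1/4$. Also, $\theta\mapsto u(\theta)$ sends Haar measure to Haar measure. So the resulting point has density $e^{-V}/(Z'Z(E))$ on $\mathcal C$, for a number $Z'$ that does not depend on $E$. By (10), concentration and a union bound over the blocks, it lies in $\mathcal C$ with probability at least $1/2$.

Let $f$ vanish outside $\mathcal C$ and satisfy $\int fe^{-V}=0$. Let $\tilde f$ be $f$ expressed in the variables above, so that $\mathbb E\tilde f=0$. We bound its variance in two steps.

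**Variance given $(\theta,g)$.** The variables $\sqrt\beta\lambda^{(i)}$, $\sqrt\beta t_i$, $s_e$ and $\eta_e$ have Poincaré constants $O(1)$. Each acts on a single block through a $1$-Lipschitz map.

The unitary $Q_i$ has Poincaré constant $O(1/b)$. On $\mathcal C$, a unit-speed motion of $Q_i$ moves $\sqrt\beta Y_i$ at speed $O(\sqrt b)$. It moves each $x_e$ with $i\sim e$ at speed
$$O(s_e+\|\eta_e\|_{\rm inj})=O\big(\sqrt b+|\varphi_e^*\eta_e|\big).$$
The Gaussian $\varphi_e^*\eta_e$ has bounded variance and is independent of the resulting point. Tensorization and the sparsity of $D$ therefore give
$$\mathbb E\,\mathrm{Var}(\tilde f\mid\theta,g)\le C\,\mathbb E|\nabla f|^2.$$

**Variance of the conditional mean.** Replacing each $Q_i$ by $e^{\mathrm i\alpha_i}Q_i$ preserves Haar measure, and has the same effect on the point as shifting $\theta$ by $D^\top\alpha$. Hence $\mathbb E[\tilde f\mid\theta,g]=\bar f(u(\theta),g)$ for some function $\bar f$.

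On $\mathcal C$ we have $|\partial_{\theta_e}\tilde f|\le2R|\nabla_{x_e}f|$. By (8),
$$|\nabla_u\bar f|\le\frac{2\pi}R\,\big|\nabla_\theta\,\bar f(u(\theta),g)\big|.$$
Thus $\mathbb E|\nabla\bar f|^2\le C\,\mathbb E|\nabla f|^2$. Since $E$ is admissible, $\mathrm{Var}\,\bar f\le C\,\mathbb E|\nabla f|^2$.

Together, these two bounds give condition 2 of Lemma 2. So $e^{-V}$ has Poincaré constant $O(1)$, and $\mathcal C$ carries at least half of its mass. It follows that $Z_V$ is within a factor $2$ of $Z'Z(E)$.

Finally, translate each $Y_i$ by $P$, and use $\sqrt{h\beta}\,t_i$ as the coordinate for $t_i$. This changes the two constants by bounded factors and changes $Z'$ by a fixed factor. In the new coordinates,
$$\big|V(x)-|x|^2/2\big|=O(rb+nR^2+k)\le d.$$
Append independent standard Gaussian coordinates to reach dimension $d$. The resulting potential is $V_E$. ∎
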